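# Accelerating Proximal Reconstruction Beyond 1/k² With Subspace Search for Operators With Decaying Singular Values

Claude

*Autonomous unpublished manuscript*

***Abstract*— Line search speeds up the fast iterative shrinkage-thresholding algorithm (FISTA) in tomography, but its guaranteed error remains of order $1/k^2$. We show that a search over all stored directions improves this order for every convex prior, provided that the singular values $\sigma_j$ of the system matrix decay. An iteration uses one proximal call, two forward projections and two backprojections. Memory grows with the iteration count. If $\sigma_j^2\le Lj^{-\beta}$ and a minimizer lies within a known distance $R$, accuracy $\varepsilon\le LR^2$ is reached in $O_\beta((LR^2/\varepsilon)^{1/(2+\beta)})$ iterations, without knowledge of $\beta$. This is the conjugate gradient rate for the unregularized problem, and it corresponds to an error of order $k^{-5/2}$ for the planar Radon transform. Over this class, the numbers of proximal calls and of projections are each optimal in order, even among randomized algorithms. For arbitrary spectra, our bound is governed by metric entropy. For every fixed matrix whose rank is at most one third of the number of unknowns, the number of proximal calls is optimal up to logarithmic terms. When the singular values decay exponentially, the conjugate gradient rate cannot be attained in proximal calls for all convex priors.**

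***Index Terms*— Tomographic image reconstruction, proximal algorithms, subspace search, oracle complexity, metric entropy.**

## I. Introduction

Many reconstruction methods in tomography and other imaging modalities minimize a cost function of the form

$$\Psi(x)=\tfrac12\|g-Hx\|^2+\rho(x). \tag{1}$$

Here $x\in\mathbb R^P$ is the image, $g\in\mathbb R^M$ is the data, and $H$ is the system matrix. The prior $\rho$ is proper, closed and convex, a typical choice being $\lambda\|Wx\|_1$ with $W$ a wavelet or finite difference operator. Algorithms access $H$ through products with $H$ and $H^T$. They access $\rho$ through the proximal operator

$$\operatorname{prox}_{\gamma\rho}(b)=\arg\min_x\Big\{\rho(x)+\tfrac1{2\gamma}\|x-b\|^2\Big\}.$$

Both operations can be expensive. For total variation, each proximal call runs an inner solver such as fast gradient projection (FGP) [3].

Zibetti, Helou and Pipa [1] exploit the fact that a search along a direction whose projection is stored requires neither operation. They add exact line search to the monotone and overrelaxed versions of FISTA [2]–[4] and observe faster tomographic reconstructions. For bounded relaxation parameters, however, their guarantee still has order $1/k^2$. This raises the question of how much any search of this kind can gain for a given imaging operator.

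The optimal methods for general smooth data terms [5], [6] use only the extreme curvatures, so they do not answer this question. When $\rho=0$, conjugate gradients (CG) exploit the decay of the spectrum [7], and related results exist for smooth problems [8]. For nonsmooth priors, one can build a low-rank model of $H^TH$ and use it as a metric [9], [10]. Low-rank models also reduce the number of products in matrix games [11]. These approaches move work into subproblems that couple the prior with the model. To our knowledge, their analyses do not improve the order of the number of ordinary proximal calls for a general convex prior.

Here we reduce both costs together. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $H$, extended by zeros. Under the condition

$$\sigma_j^2\le Lj^{-\beta}\quad\text{for all } j\ge1,\qquad \beta>0, \tag{2}$$

the exponent $2$ of FISTA becomes $2+\beta$ for every convex prior. We also give a bound for arbitrary spectra, together with nearly matching lower bounds when $P\ge3\operatorname{rank}H$. The results count products and proximal calls. We report no experiments and have not optimized the constants.

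Section II reviews the known rates and defines the spectral quantity in our bounds. Section III presents the search, and Section IV applies it to (1). Section V gives the lower bounds. The proofs are in the Appendix.

## II. Convergence Rates and the Spectrum

Suppose that $\Psi$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$, and write $\Psi^*=\Psi(x^*)$. For $L\ge\sigma_1^2$, FISTA satisfies [2]

$$\Psi(x_k)-\Psi^*\le \frac{2LR^2}{(k+1)^2}. \tag{3}$$

No choice of momentum and relaxation coefficients made in advance improves this order on the class (2). Indeed, take $\rho=0$ and $x_0=0$. After $k$ backprojections such a method returns $r(H^TH)H^Tg$, for a fixed polynomial $r$ of degree less than $k$. For a rank-one matrix with singular value $s$, the worst error is $\frac12R^2s^2(1-s^2r(s^2))^2$. By Bernstein's inequality, this is at least $LR^2/(2(2k+1)^2)$ for some $s\le\sqrt L$.

CG chooses its coefficients from the data. For $\rho=0$, a residual polynomial with roots $\sigma_1^2,\dots,\sigma_k^2$ and a Chebyshev factor gives the classical estimate

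$$\Psi(x_{2k})-\Psi^*\le\frac{\sigma_{k+1}^2R^2}{2(2k+1)^2}. \tag{4}$$

Under (2), this has order $k^{-2-\beta}$.

With a prior, the relevant quantity turns out to be

$$m_H(\eta)=\min\Big\{m\in\{1,2,\dots\}:\ \sum_j\log_+\frac{\sigma_j}{\eta m}\le m\Big\}, \tag{5}$$

where $\log_+s=\max(0,\log s)$. Equivalently, $m_H(\eta)$ is the first $m$ with $e_m/m\le\eta$, where

$$e_m=\max_{r\ge1}\ e^{-m/r}(\sigma_1\cdots\sigma_r)^{1/r}\le\sigma_1 .$$

Up to a constant factor, $e_m$ is the smallest radius at which $e^m$ balls cover the image of the unit ball under $H$. It is thus an entropy number of $H$ [12].

The inequality in (5) persists when $m$ or $\eta$ increases. For every integer $c\ge1$, replacing $m$ by $cm$ shows that

$$m_H(\eta/c)\le c\,m_H(\eta). \tag{6}$$

Under (2), put $b=\beta/2$ and $r=(\sqrt L/(\eta m))^{1/b}$. The sum in (5) is then at most $b\sum_{j\le r}\log(r/j)\le br$. Solving $br\le m$ gives

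$$m_H(\eta)\le1+(1+\beta/2)\,(L/\eta^2)^{1/(2+\beta)}. \tag{7}$$

## III. Subspace Search for Saddle Point Problems

We describe the search for the function

$$\mathcal L(x,p)=\rho(x)+\langle Hx,p\rangle-\varphi(p), \tag{8}$$

with $\varphi$ proper, closed and convex. Problem (1) corresponds to $\varphi(p)=\frac12\|p\|^2+\langle g,p\rangle$, whose proximal operator is explicit.

The inputs are centers $x_0,p_0$, radii $R,D>0$ and a tolerance $\varepsilon>0$. We first replace $\mathcal L$ by $\mathcal L(x_0+Rx,p_0+Dp)/(RD)$. This function has the form (8) with the same $H$, and each of its proximal operators costs one call to the original one. We may therefore take zero centers, unit radii and tolerance $\eta=\varepsilon/(RD)$.

For $w=(x,p)$, put $\Phi(w)=\rho(x)+\varphi(p)$ and $Kw=(H^Tp,-Hx)$, so that $K^T=-K$. From a trial point $c_k$, compute

$$z_k=\operatorname{prox}_{\gamma\Phi}(c_k-\gamma Kc_k),\qquad d_k=c_k-z_k,\qquad u_k=d_k/\gamma-Kd_k. \tag{9}$$

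This is the direction used by Solodov and Tseng [13] and Tseng [14]. We use it to discard a half-space, and we allow $\gamma$ to be much larger than $1/\sigma_1$. The next trial point is the centroid of the remaining set under a Gaussian measure.

The output is a convex combination of the points $z_i$. Its weights solve

$$\Gamma_k=\min_{\alpha_i\ge0,\ \sum\alpha_i=1}\ \sum_{i\le k}\alpha_i\langle u_i,z_i\rangle+\sqrt2\,\Big\|\sum_{i\le k}\alpha_iu_i\Big\|. \tag{10}$$

This is an accuracy certificate in the sense of Nemirovski, Onn and Rothblum [15]. Cuts through a centroid are classical [16], [17], and centroids of log-concave measures also appear in learning with a margin [18]. The new ingredient is Lemma 2, which bounds the number of cuts by the entropy of $H$ without identifying any singular vector.

**TABLE I. Subspace search, in normalized coordinates**

```
for m = 1, 2, 4, ...
    γ = 1/(ηm);  ν = Gaussian measure N(0, I/m);  C_0 = whole space
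    for k = 1 to 14m
        c_k = centroid of C_{k-1} under ν
        compute z_k, d_k, u_k from (9)
        compute Γ_k and its weights α from (10)
        if Γ_k ≤ η, return Σ α_i z_i
        C_k = C_{k-1} ∩ { w : <u_k, w − c_k> ≤ 0 }
    end for k
end for m
```

An *iteration* is one pass through the inner loop. It uses two products with $H$, two with $H^T$, and one proximal call for each of $\rho$ and $\varphi$. Since $c_1=0$, the first iteration also has room for the products needed to shift the centers.

**Theorem 1:** *Let $\rho,\varphi$ be proper, closed and convex, and let $H$ be any matrix. The algorithm in Table I stops within $56\,m_H(\varepsilon/(RD))$ iterations. In the original coordinates, its output $(\bar x,\bar p)$ satisfies*

$$\mathcal L(\bar x,p)-\mathcal L(x,\bar p)\le\varepsilon \tag{11}$$

*for all $x\in\operatorname{dom}\rho$ and $p\in\operatorname{dom}\varphi$ with $\|x-x_0\|\le R$ and $\|p-p_0\|\le D$.*

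Thus a gap of $RD\,e_m/m$ costs $O(m)$ iterations. The usual primal-dual bound [19] has $\sigma_1$ in place of $e_m$.

The search takes place in a small subspace. The constraints defining $C_k$ involve only the component of $w$ in $E_k=\operatorname{span}\{u_1,\dots,u_k\}$, so $c_{k+1}\in E_k$. Updating an orthonormal basis of $E_k$ takes $O(k(M+P))$ operations and storage. The centroid and (10) are then problems in at most $k$ variables.

Exact centroids are not essential. Call a point *balanced* for $C$ if every half-space with that point on its boundary contains at least one third of $\nu(C)$. The proofs use only this property. By fact (F1) in the Appendix and Markov's inequality, the average of $O(k/\delta)$ independent samples from $\nu$ conditioned on $C_k$, projected onto $E_k$, is balanced with probability at least $1-\delta$. The polynomial-time log-concave samplers of [20] can therefore be used inside $E_k$.

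## IV. Accelerating Regularized Least Squares With Subspace Search

### A. The Accelerated Algorithm

The method applies to the more general cost

$$\Psi(x)=h(Hx)+\rho(x), \tag{12}$$

where $h$ is convex with a 1-Lipschitz gradient. We take $\varphi=h^*$, the convex conjugate. Table II repeats the search while shrinking the dual radius.

**TABLE II. Reconstruction with subspace search**

```
input x_0, R, ε, L
S = ⌈log2 log2 (4LR²/ε)⌉
δ_i = sqrt(2ε) · 2^(2^i + i − 1),  i = 0, ..., S
p = ∇h(H x_0)
for i = S−1 down to 0
    (x, p) = output of Table I with centers (x_0, p),
             radii (R, 2δ_{i+1}) and tolerance δ_i²/2
end for i
return x
```

**Theorem 2:** *Suppose that (12) has a minimizer within distance $R$ of $x_0$, that $L\ge\sigma_1^2$, and that $0<\varepsilon\le LR^2$. The algorithm in Table II returns $x$ with $\Psi(x)-\Psi^*\le\varepsilon$ after at most*

$$672\sum_{i=0}^{S-1}m_H\big(2^i\sqrt\varepsilon/R\big)\ \le\ 672\,S\,m_H\big(\sqrt\varepsilon/R\big) \tag{13}$$

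*iterations. If (2) holds, the number of iterations is at most*

$$C_\beta\,(LR^2/\varepsilon)^{1/(2+\beta)}, \tag{14}$$

*where $C_\beta$ depends only on $\beta$.*

The algorithm needs no spectral information other than $L$, which enters only through $S$.

Every matrix satisfies $\sigma_j^2\le\|H\|_F^2/j$, so (14) gives the rate $\|H\|_F^2R^2/k^3$. If (2) holds and $\rho$ is $\mu$-strongly convex with known $\mu\le L$, the choice $\varepsilon=\mu R^2/8$ halves the distance bound. Each halving then costs $O_\beta((L/\mu)^{1/(2+\beta)})$ iterations, compared with the usual $O(\sqrt{L/\mu})$.

### B. Tomography and Analysis Priors

Consider the Radon transform on the unit disk, with weight $(1-s^2)^{-1/2}$ in the detector coordinate $s$. Its squared singular values are $4\pi/l$ with multiplicity $l$, for $l=1,2,\dots$ [21]. Hence (2) holds with $L=4\pi$ and $\beta=1/2$.

Singular values cannot increase when the weight is removed, or when the operator is compressed to orthonormal pixels and sinogram bins. For all such discretizations, Theorem 2 gives $O((R^2/\varepsilon)^{2/5})$ iterations, uniformly in the resolution and the convex prior.

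The proximal calls may also be inexact. Suppose that a call at $b$ returns $z$ for which $(b-z)/\gamma$ is a $\zeta$-subgradient of $\rho$ at $z$. FGP has this property, with $\zeta=\lambda(\|Wz\|_1-\langle q,Wz\rangle)$ for its dual iterate $q$. Lemma 2 does not depend on how $z_k$ is produced, and the proof of Lemma 1 adds only $\zeta$ to the right side of (11). If $\zeta\le\varepsilon/2$ in every call, halving the tolerances in Table II preserves Theorem 2 with twice the iteration bound.

## V. Lower Bounds and Comparison

The algorithms in this section may be randomized and may use unlimited memory and computation. In particular, they may perform any search on the information already obtained.

**Theorem 3:** *Fix a matrix $H$ with $P\ge3\operatorname{rank}H$, a radius $R>0$ and an integer $N\ge0$.*

*(a) Consider an algorithm that knows $H$ and $g$ and accesses $\rho$ through at most $N$ proximal calls, with arbitrary step sizes. For every integer $t\ge1$, there is an instance of (1) with this $H$ and a minimizer of norm at most $R$ on which, with probability at least $0.6$, the output $\hat x$ satisfies*

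$$\Psi(\hat x)-\Psi^*\ \ge\ \frac{\sigma_{100t}^2R^2}{32\,(6500t)^{2+8\lfloor4N/t\rfloor}}. \tag{15}$$

*(b) Consider an algorithm that knows $g$ and accesses the matrix through at most $N$ products with it or its transpose. There is an instance of (1) with $\rho=0$, a minimizer of norm at most $R$, and an $M\times P$ matrix whose singular values are at most those of $H$, on which, with probability at least $0.7$,*

$$\Psi(\hat x)-\Psi^*\ \ge\ \frac{\sigma_{100(N+1)}^2R^2}{2\,(6500(N+1))^2}. \tag{16}$$

Part (b) is close to known lower bounds for linear regression [8], [16], [22]. Part (a) concerns the prior, and it holds for each fixed, fully known matrix.

Taking $t=4N+1$ in (15) gives a lower bound of order $\sigma_{500N}^2R^2/N^2$ for $N\ge1$. Hence (14) is optimal in order over the class (2) in large dimension. This holds for each of the two operations, even when the other is free.

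Smaller values of $t$ show that the logarithms in (5) reflect a real cost.

**Corollary 1:** *Let $P\ge3\operatorname{rank}H$, $L=\sigma_1^2$ and $0<\varepsilon\le LR^2$. Let $N^*$ be the least number of proximal calls with which some algorithm knowing $H$ reaches accuracy $\varepsilon$, with probability at least $1/2$, on every instance of (1) that has a minimizer of norm at most $R$. With $m=m_H(\sqrt\varepsilon/R)$ and an absolute constant $C$,*

$$N^*\le672\,Sm,\qquad m\le C(N^*+1)\log^2(N^*+2)+C\log(LR^2/\varepsilon). \tag{17}$$

Table III compares the bounds for $R=1$, small $\varepsilon$ and $\ell=\log(1/\varepsilon)$. Its last column assumes sufficiently large rank and $P\ge3\operatorname{rank}H$. The last row follows from $m_H(\sqrt\varepsilon)\le\lceil\ell^2/8\rceil$ and from (15) with $t=\lfloor\ell/400\rfloor$.

**TABLE III. Orders of the iteration bounds**

| Spectrum | FISTA bound (3) | CG, no prior | Table II, any convex prior | Proximal calls needed |
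|---|---|---|---|---|
| $\sigma_j^2=j^{-1/2}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-2/5}$ | $\varepsilon^{-2/5}$ | $\varepsilon^{-2/5}$ |
| $\sigma_j^2=j^{-\beta}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/(2+\beta)}$ | $\varepsilon^{-1/(2+\beta)}$ | $\varepsilon^{-1/(2+\beta)}$ |
| $\sigma_j=e^{-j}$ | $\varepsilon^{-1/2}$ | $\ell$ | $\ell^2\log\ell$ | $\ell^2/\log\ell$ |

## VI. Conclusions

A search over stored directions improves the convergence order of proximal reconstruction when the singular values decay. Under polynomial decay, every convex prior can be handled at the CG rate, in both projections and proximal calls. Under exponential decay, some priors need almost quadratically more proximal calls than CG needs iterations without a prior.

The logarithmic gaps in (17) remain open. It also remains to find a cheaper search with the same guarantee and to test it on tomographic data.

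## Appendix
## Convergence and Optimality

### A. Convergence

We use two published facts.

**(F1)** [20, Lemma 5.12] For a log-concave probability distribution with identity covariance, every half-space within distance $s$ of the mean has probability at least $1/e-s$. After an affine change of variables, it follows that every point within Mahalanobis distance $1/30$ of the centroid is balanced.

**(F2)** [23] For a centered Gaussian measure $\nu$ and symmetric slabs $Q_i=\{v:|\langle n_i,v\rangle|\le s_i\}$, we have $\nu(\bigcap_iQ_i)\ge\prod_i\nu(Q_i)$.

**Lemma 1:** *If Table I stops, its output satisfies (11).*

*Proof:* We work in normalized coordinates. By (9), $u_i-Kz_i\in\partial\Phi(z_i)$. Since $\langle Kz_i,z_i\rangle=0$, every $w=(x,p)\in\operatorname{dom}\Phi$ satisfies

$$\Phi(z_i)-\Phi(w)-\langle Kz_i,w\rangle\le\langle u_i,z_i-w\rangle .$$

Let $\bar z=(\bar x,\bar p)=\sum\alpha_iz_i$. By convexity,

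$$\mathcal L(\bar x,p)-\mathcal L(x,\bar p)=\Phi(\bar z)-\Phi(w)-\langle K\bar z,w\rangle\le\sum_i\alpha_i\langle u_i,z_i-w\rangle .$$

If $\|x\|,\|p\|\le1$, then $\|w\|\le\sqrt2$ and the right side is at most $\Gamma_k\le\eta$. □

**Lemma 2:** *In the inner loop of Table I, if $\Gamma_k>\eta$, then*

$$k\log\tfrac54\le m+2\sum_j\log_+(\gamma\sigma_j). \tag{18}$$

*Proof:* Since $\Gamma_k>0$, none of $u_1,\dots,u_k$ is zero. Each cut passes through a balanced point, so

$$\nu(C_k)\le(2/3)^k. \tag{19}$$

We now bound $\nu(C_k)$ from below. By the minimax theorem,

$$\Gamma_k=\max_{\|w\|\le\sqrt2}\ \min_{i\le k}\ \langle u_i,z_i-w\rangle .$$

Let $w^\circ$ attain the maximum. Skew symmetry gives $\langle\gamma u_i,d_i\rangle=\|d_i\|^2$. Since $\gamma\eta=1/m$,

$$\langle\gamma u_i,c_i-w^\circ\rangle>\|d_i\|^2+1/m\ge2\|d_i\|/\sqrt m .$$

Consequently $C_k\supseteq w^\circ+Q$, where

$$Q=\big\{v:\ |\langle(I-\gamma K)d_i,v\rangle|\le2\|d_i\|/\sqrt m\ \text{ for all } i\le k\big\}.$$

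The symmetry of $Q$ gives

$$\nu(w^\circ+Q)=e^{-m\|w^\circ\|^2/2}\int_Q\cosh(m\langle w^\circ,v\rangle)\,d\nu(v)\ge e^{-m}\nu(Q). \tag{20}$$

Let $B$ be the symmetric matrix that multiplies each eigenvector of $K^TK$ with eigenvalue $s^2$ by $1/\max(1,\gamma s)$. Every nonzero $\sigma_j$ occurs twice among the singular values of $K$, so

$$\det B=\exp\Big(-2\sum_j\log_+(\gamma\sigma_j)\Big).$$

Since $B$ is a contraction, the Gaussian density at $Bv$ is at least its value at $v$. A change of variables therefore gives

$$\nu(Q)\ge\det B\cdot\nu(B^{-1}Q). \tag{21}$$

The set $B^{-1}Q$ is an intersection of $k$ symmetric slabs with normals $B(I-\gamma K)d_i$. Moreover,

$$\|B(I-\gamma K)\|^2=\|B(I+\gamma^2K^TK)B\|\le2 .$$

Each slab thus has half-width at least $\sqrt{2/m}$, which is $\sqrt2$ standard deviations. Its measure is at least $\operatorname{erf}(1)>5/6$. By (F2), $\nu(B^{-1}Q)\ge(5/6)^k$. Combining this with (19)–(21) proves (18). □

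*Proof of Theorem 1:* If $m\ge m_H(\eta)$, the right side of (18) is at most $3m$. Since $14\log(5/4)>3$, the algorithm returns during the corresponding inner loop. The first power of two with this property is less than $2m_H(\eta)$. The total number of iterations is therefore at most $14\cdot4\,m_H(\eta)$, and Lemma 1 gives (11). □

*Proof of Theorem 2:* The function $\varphi=h^*$ is 1-strongly convex, and $\Psi(x)=\max_p\mathcal L(x,p)$. With $p^*=\nabla h(Hx^*)$, the optimality of $x^*$ gives

$$\mathcal L(x,p^*)\ge\Psi^*,\qquad \mathcal L(x^*,p)\le\Psi^*-\tfrac12\|p-p^*\|^2. \tag{22}$$

We show by induction that stage $i$ starts with a dual center within $\delta_{i+1}$ of $p^*$. Initially the distance is at most $\sqrt LR\le\delta_S$.

Suppose that the claim holds at stage $i$, and let $(\bar x,\bar p)$ be its output. The dual radius is $2\delta_{i+1}$, so (11) and (22) give

$$\mathcal L(\bar x,p)+\tfrac12\|\bar p-p^*\|^2\le\Psi^*+\tfrac12\delta_i^2\qquad\text{whenever }\|p-p^*\|\le\delta_{i+1}. \tag{23}$$

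Taking $p=p^*$ yields $\|\bar p-p^*\|\le\delta_i$, which completes the induction.

At the last stage, let $\hat p$ maximize $\mathcal L(\bar x,\cdot)$ and put $r=\|\hat p-p^*\|$. Strong concavity and (22) give $\mathcal L(\bar x,\hat p)\ge\Psi^*+r^2/2$. If $r>\delta_1$, concavity at the point $p=p^*+(\delta_1/r)(\hat p-p^*)$ gives

$$\mathcal L(\bar x,p)\ge\Psi^*+\delta_1r/2>\Psi^*+\delta_0^2/2,$$

contradicting (23). Hence (23) applies to $\hat p$, and $\Psi(\bar x)\le\Psi^*+\delta_0^2/2=\Psi^*+\varepsilon$.

The normalized tolerance of stage $i$ is

$$\frac{\delta_i^2}{4R\delta_{i+1}}=\frac{2^i\sqrt{2\varepsilon}}{16R}\ge\frac{2^i\sqrt\varepsilon}{12R}.$$

Theorem 1 and (6) now give (13). Under (2), estimate (7) bounds the sum in (13) by

$$S+(1+\beta/2)\,(LR^2/\varepsilon)^{1/(2+\beta)}\sum_{i\ge0}2^{-2i/(2+\beta)} .$$

The series converges and $S$ is doubly logarithmic in $LR^2/\varepsilon$, which proves (14). □

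### B. Optimality

Fix an integer $t\ge1$, and put $n=100t$ and $a=1/(65n)$. Write $x=(x',x'')\in\mathbb R^n\times\mathbb R^n$. Fix $g\in\mathbb R^n$ with $\|g\|^2=a$, and let $\psi(x)=\frac12\|x'-g\|^2$. The orthogonal projector onto a subspace $V$ is denoted by $\Pi$.

The next lemma adapts the rotation invariance and rank testing arguments of [22], [24]. Lemma 4 then nests hard instances at decreasing scales, a device that goes back to [16].

**Lemma 3:** *There is a random subspace $V\subset\mathbb R^{2n}$ with the following properties.*

1. *It always contains a vector $v_*$ with $v_*'=g$ and $\|v_*\|\le1$.*
2. *For any algorithm making at most $t$ queries $b\mapsto\Pi b$, with probability at least $0.7$, every $v$ in the span of the answers satisfies $\|v'-g\|\ge a$.*

*Proof:* For $d\in\{n-1,n\}$, let $V_d$ be the column space of a standard Gaussian $2n\times d$ matrix with upper and lower blocks $G'$ and $G''$.

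For $d=n$, the vector $v_*=(g,G''(G')^{-1}g)$ lies in $V_n$. Its squared norm has the law of $a(1+\chi_n^2/\chi_1^2)$, with independent chi-square variables. For $d=n-1$, the squared distance from $g$ to the range of $G'$ has the law of $a/(1+\chi_{n-1}^2/\chi_1^2)$. In both cases,

$$\Pr\big(1+\chi_d^2/\chi_1^2>65n\big)\le\sqrt{2/\pi}\ \frac{\mathbb E\chi_d}{8\sqrt n}<0.1 .$$

Thus $\|v_*\|\le1$ has probability at least $0.9$ for $d=n$. The event in property 2 has probability at least $0.9$ for $d=n-1$.

We next compare the transcripts for the two values of $d$. The span $Y$ of the earlier queries and answers is invariant under $\Pi$, and $\Pi$ is known on $Y$. We may therefore assume that there are exactly $t$ queries, each a unit vector $b\perp Y$. This can only enlarge the span of the answers.

After $i<t$ queries, $\dim Y=2i$ almost surely. By rotation invariance, $V_d\cap Y^\perp$ is conditionally uniform among the subspaces of $Y^\perp$ of dimension $d-i$. The next answer is

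$$\tau b+\sqrt{\tau(1-\tau)}\,\omega,\qquad \tau\sim\operatorname{Beta}\Big(\frac{d-i}2,\frac{2n-d-i}2\Big),$$

where $\omega$ is an independent uniform unit vector orthogonal to $Y$ and $b$.

Only the law of $\tau$ depends on $d$. The two laws are the members $s=0$ and $s=1/2$ of an exponential family whose log-partition function is, up to a constant,

$$A(s)=\log\Gamma\big(\tfrac{n-i}2-s\big)+\log\Gamma\big(\tfrac{n-i}2+s\big).$$

Both arguments are at least $n/4$, and $(\log\Gamma)''(r)\le2/r$ for $r\ge1$. Hence $A''\le16/n$, and the Kullback–Leibler divergence per query is at most $2/n$. By the chain rule and Pinsker's inequality, the transcripts differ by at most $\sqrt{t/n}=0.1$ in total variation.

The event in property 2 depends only on the transcript, so it has probability at least $0.8$ for $d=n$. It holds together with $\|v_*\|\le1$ with probability at least $0.7$. Take $V$ to be $V_n$ conditioned on $\|v_*\|\le1$. □

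**Lemma 4:** *For every algorithm making at most $N$ proximal calls, there is a finite convex function $\rho$ on $\mathbb R^{2n}$ such that $\psi+\rho$ has a minimizer of norm at most $2$ and, with probability at least $0.6$, the objective error of the output is at least $a^{2+8\lfloor4N/t\rfloor}/8$.*

*Proof:* Put $\mu=a^2/8$, $\theta=a^3/128$ and $\kappa(x)=3\|x\|-6$. Let $\operatorname{hub}(s)$ equal $s^2/2$ for $0\le s\le1$ and $s-1/2$ for $s>1$.

*Step 1: One layer.* For $V$ as in Lemma 3, define

$$q(x)=\operatorname{hub}\Big(\sqrt{\|x-\Pi x\|^2+\mu\|x\|^2}\Big).$$

This function is convex, has a 2-Lipschitz gradient, and satisfies $0\le q(x)\le\sqrt2\|x\|$. Let $x^\circ$ minimize $\psi+q$, with value $\Psi^\circ$. Comparison with $v_*$ gives $\Psi^\circ\le\mu/2$, and hence

$$\|(x^\circ)'-g\|^2+\|x^\circ-\Pi x^\circ\|^2+\mu\|x^\circ\|^2\le\mu. \tag{24}$$

In particular, $\|x^\circ\|\le1$ and $\|(\Pi x^\circ)'-g\|\le\sqrt{2\mu}=a/2$.

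Call $x$ *far* if $\|(\Pi x)'-g\|\ge a$. A far point has $\|x'-g\|+\|x-\Pi x\|\ge a$, and so it satisfies

$$\|x-x^\circ\|\ge a/2,\qquad \psi(x)+q(x)\ge a^2/4. \tag{25}$$

Let $T$ be the affine function tangent to $q$ at $x^\circ$. On the ball of radius $a/2$ around $x^\circ$, the function $q$ is quadratic and $\mu$-strongly convex. Convexity along rays then gives

$$q(x)-T(x)\ge\frac{\mu a}4\|x-x^\circ\|=4\theta\|x-x^\circ\|\qquad\text{if }\|x-x^\circ\|\ge a/2. \tag{26}$$

Smoothness gives $q(x)-T(x)\le\|x-x^\circ\|^2$ everywhere.

*Step 2: Nesting.* We construct convex functions $\rho_j\ge0$ with two properties:

- $\rho_j=\kappa$ on $\{\|x\|\ge4\}$.
- $\Psi_j=\psi+\rho_j$ has a minimizer of norm at most $2$, with minimum value $\Psi_j^*\le a^2/8$.

Both hold for $\rho_0=\max(0,\kappa)$. For $j\ge1$, draw an independent copy of $V$, with its associated $q$, $x^\circ$ and $T$. Define

$$y=\frac{x-x^\circ}\theta+(g,0),\qquad I_j(x)=T(x)+\theta^2\big(\rho_{j-1}(y)+36\big),\qquad \rho_j=\max(q,\kappa,I_j).$$

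If $\|y\|<5$, then $\|x-x^\circ\|\le6\theta$ and $\|x\|\le2$. This gives $I_j\ge q\ge\kappa$, so

$$\rho_j(x)=I_j(x)\qquad\text{if }\|y\|<5. \tag{27}$$

Convexity and the first property give $\rho_{j-1}(y)\le6+3\|y\|$. Therefore $I_j-T\le45\theta^2+3\theta\|x-x^\circ\|$. Since $45\theta\le a/2$, inequality (26) implies

$$\rho_j(x)=\max(q(x),\kappa(x))\qquad\text{if }\|x-x^\circ\|\ge a/2. \tag{28}$$

As $\kappa\ge q$ on $\{\|x\|\ge4\}$, the first property follows.

The gradient of $\psi+T$ vanishes at $x^\circ$, so $\psi(x)+T(x)=\Psi^\circ+\theta^2\psi(y)$. Hence

$$\Psi_j(x)\ge\Psi^\circ+\theta^2\big(\Psi_{j-1}(y)+36\big),$$

with equality for $\|y\|<5$. A minimizer of $\Psi_{j-1}$ of norm at most $2$ thus corresponds to a minimizer of $\Psi_j$ of norm at most $1+3\theta\le2$. Also $\Psi_j^*\le a^2/16+37\theta^2\le a^2/8$. This proves the second property and shows that

$$\Psi_j(x)-\Psi_j^*\ge\theta^2\big(\Psi_{j-1}(y)-\Psi_{j-1}^*\big)\qquad\text{for all }x. \tag{29}$$

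By (25), every point that is far in layer $j$ has error at least $a^2/8$ for $\Psi_j$.

*Step 3: Answering proximal calls.* For a call $(b,\gamma)$ to $\rho_j$, let $z=\operatorname{prox}_{\gamma\max(q,\kappa)}(b)$. The function $\max(q,\kappa)$ depends only on $\|\Pi x\|$ and $\|x-\Pi x\|$. Therefore $z$ can be computed from $b$, $\gamma$ and $\Pi b$, and $\Pi z$ is a multiple of $\Pi b$.

If $z$ is far, it is the correct answer, because $\rho_j\ge\max(q,\kappa)$ with equality at $z$ by (28). In this case we say that the call *stops* at layer $j$.

Otherwise the call *passes*. We then compute $\operatorname{prox}_{\gamma I_j}(b)$, using one call to $\rho_{j-1}$. If the result has $\|y\|<5$, it is the correct answer by (27). If not, (27) shows that the correct answer also has $\|y\|\ge5$. Near that point $\rho_{j-1}(y)=\kappa(y)$, so the answer is obtained by replacing $\rho_{j-1}$ with $\kappa$ in the definition of $\rho_j$. In both cases, the inner layers affect the answer only through the single call to $\rho_{j-1}$.

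*Step 4: Counting.* Let $J=\lfloor4N/t\rfloor+1$ and $\rho=\rho_J$. Treat the output as a final call with $\gamma=0$. It stops at a layer if it is far there, and otherwise it passes to the corresponding point $y$.

Call a layer *slow* if none of the first $t$ calls that reach it passes. Fix a layer, and condition on the other layers and on the algorithm's random choices. Simulate the run, answering each of the first $t$ calls that reach this layer with the point $z$ of Step 3. The simulation makes at most $t$ queries to the layer's projector. On the event in Lemma 3, all these points $z$ are far, so the simulation agrees with the true run and the layer is slow.

Each layer is therefore slow with probability at least $0.7$. The expected number of slow layers is at least $0.7J$, so at least $J/4$ layers are slow with probability at least $0.6$.

On this event the output cannot pass all layers. If it did, every slow layer would have stopped $t$ earlier calls, giving $N\ge tJ/4>N$. The output thus stops at some layer, and (29) bounds its error below by $\theta^{2(J-1)}a^2/8$. Finally, $\theta^2\ge a^8$. Averaging over the layers yields a fixed $\rho$ with the stated property. □

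*Proof of Theorem 3:* We may assume that $\sigma_n>0$, since otherwise the bound is trivial. Then $\dim\ker H\ge2n$.

(a) Let $v_1,\dots,v_n$ be leading right singular vectors of $H$, and let $k_1,\dots,k_{2n}$ be orthonormal vectors in $\ker H$. For $j\le n$, put

$$f_j=\frac{\sigma_n}{\sigma_j}v_j+\sqrt{1-\frac{\sigma_n^2}{\sigma_j^2}}\;k_j,\qquad f_{n+j}=k_{n+j}.$$

These vectors are orthonormal. On their span $U$, the matrix $H$ acts in orthonormal coordinates as $x\mapsto\sigma_nx'$.

Place the instance of Lemma 4 on $U$, scaling lengths by $R/2$ and costs by $\sigma_n^2R^2/4$. Set $\rho=+\infty$ outside $U$. A proximal call at $b$ reduces to one call at the projection of $b$ onto $U$, and an output outside $U$ has infinite error. Since $a=1/(6500t)$, Lemma 4 gives (15).

(b) Take $t=N+1$ and $V$ from Lemma 3. Use the matrix $x\mapsto\sigma_n(\Pi x)'$ and the data $\sigma_nRg$, both padded with zeros. This matrix has rank at most $n$ and norm at most $\sigma_n$, so its singular values are at most those of $H$. The point $Rv_*$ has zero cost.

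Each product with the matrix or its transpose needs one query to $\Pi$. One further query gives $\Pi\hat x$. By Lemma 3, $\Psi(\hat x)\ge\sigma_n^2R^2a^2/2$ with probability at least $0.7$. Averaging over $V$ yields a fixed instance. □

*Proof of Corollary 1:* The first inequality is (13). For the second, write $N=N^*$ and $\eta=\sqrt\varepsilon/R$. The right side of (15) must be at most $\varepsilon$ for every $t$, so

$$\sigma_{100t}\le6\eta\,(6500t)^{1+4\lfloor4N/t\rfloor}.$$

Put $t_0=4N+1$. For any trial value $m\ge39000\,t_0$, all terms in (5) with $j\ge100t_0$ vanish. The remaining terms sum to at most

$$100\log\frac{\sigma_1}\eta+100\log(6500t_0)\sum_{1\le t<t_0}\Big(2+\frac{16N}t\Big).$$

Every integer that exceeds both this expression and $39000\,t_0$ satisfies the inequality in (5). This proves (17). □
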